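# How Many Paired Samples Does a Triangle GAN Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite-sample theory is developed for semi-supervised joint distribution matching. The equilibrium theorem of Triangle GAN (Δ-GAN) presupposes access to the true joint distribution. We replace it by an oracle inequality for an arbitrary class of $M$ generator pairs, which may be deterministic or misspecified. To bring the Δ-GAN divergence within a constant factor of its minimum, plus $O(\varepsilon^2)$, it suffices to have $O(\varepsilon^{-2}\log M)$ unpaired samples and a number of pairs determined by the local entropy of the near-solutions of the unpaired game. For every class with bounded densities in one direction, this number is optimal up to a logarithm and a change of accuracy constants, even against a learner that knows both marginals exactly. A weaker comparison holds for all classes. In particular, with $n$ pairs, $N$ unpaired samples and generators described by $a_x$ and $a_y$ bits, the minimax divergence has order $\min(a_x,a_y)/n+\max(a_x,a_y)/(n+N)$, truncated at one.

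## 1 Introduction

Generative adversarial networks [1] learn a distribution by playing a generator against a discriminator. Tasks such as translation call for a joint distribution over two domains. With unpaired data, one can require the joint laws produced by a forward and a backward generator to agree, as in ALI and BiGAN [2, 3]. This requirement can have many solutions, so some paired data are needed to choose among them.

The Δ-GAN of Gan et al. [4] combines both kinds of data. Their main theorem [4, Proposition 2] identifies the value of the game with a three-way Jensen–Shannon divergence (JSD), so that at equilibrium both generated laws equal the data law. The theorem requires full supervision. For the semi-supervised case, they assume that the law of the few available pairs approximates the true joint law. For continuous data the empirical and true laws are mutually singular, so the theorem does not say how many pairs suffice.

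We answer this question with a procedure called Surrogate Δ-GAN. Its guarantee strengthens the equilibrium theorem in four ways. First, it holds for finite samples, with no smoothness or latent structure. Second, it tolerates misspecified generators, and pairs whose marginals differ from those of the unpaired data. Third, the size of the generator class is charged to the unpaired data, while the pairs pay only for the ambiguity left by the BiGAN constraint. Lastly, the number of pairs is nearly optimal for each class separately.

The main obstacle is that the BiGAN divergence cannot be estimated from unpaired samples (Section 4). We avoid estimating it. Instead we construct *surrogate marginals* under which every good generator pair still looks good.

## 2 Model

### 2.1 Triangle Generative Adversarial Networks

Let $\mathcal X,\mathcal Y$ be standard Borel spaces, and let $\Theta$ index at most $M$ generator pairs, where $M\ge3$. Each $\theta$ specifies known Markov kernels $K_\theta(dy|x)$ and $L_\theta(dx|y)$, the laws of the two generators. For marginals $m=(\mu,\nu)$, write $\mu K_\theta$ and $\nu L_\theta$ for the generated *joint* laws on $\mathcal X\times\mathcal Y$.

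The data come from an unknown triple $P=(\pi,\mu,\nu)$. We observe $n$ pairs from $\pi$ and $N$ samples from each of $\mu$ and $\nu$, all independent. We do not require $\mu,\nu$ to be the marginals of $\pi$.

Fix probability measures $\mu_0,\nu_0$, and a probability measure $\xi$ dominating every $\mu_0K_\theta$ and $\nu_0L_\theta$. We assume that $\pi\ll\xi$ and that $m$ lies in a known convex set $\mathcal M$ of pairs with $\mu\ll\mu_0$, $\nu\ll\nu_0$. The default is the set of all such pairs. These conditions allow deterministic generators, and the default imposes no restriction on countable spaces.

With optimal discriminators, the Δ-GAN value is $-3\log3+3J_P(\theta)$ [4], where
$$J_P(\theta)=JSD(\pi,\ \nu L_\theta,\ \mu K_\theta).$$
Let $H(p,q)=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. Define the loss, the *BiGAN gap* and the distances between generators by
$$\ell_P(\theta)=\max\{H(\pi,\mu K_\theta),H(\pi,\nu L_\theta)\},\qquad b_m(\theta)=H(\mu K_\theta,\nu L_\theta),$$
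$$d^K_m(\theta,\theta')=H(\mu K_\theta,\mu K_{\theta'}),\quad d^L_m(\theta,\theta')=H(\nu L_\theta,\nu L_{\theta'}),\quad d_m=\max\{d_m^K,d_m^L\}.$$
Put $\mathrm{opt}=\min_\theta\ell_P(\theta)$. The triangle inequality gives
$$b_m\le2\ell_P,\qquad |\ell_P(\theta)-\ell_P(\theta')|\le d_m(\theta,\theta')\le\ell_P(\theta)+\ell_P(\theta').\tag{1}$$
The squared loss is equivalent to the Δ-GAN objective (Appendix A.1):
$$\ell_P^2/6\le J_P\le11\,\ell_P^2.\tag{2}$$
Throughout, $C$ and $c$ denote positive absolute constants.

### 2.2 Surrogate Δ-GAN

The procedure has parameters $\varepsilon\in(0,1]$ and $\lambda\ge1$. Stages 1 and 2 each use $N'=\lfloor N/2\rfloor$ fresh unpaired samples per domain.

**Stage 1: distances.** The squares of $d_m^K(\theta,\theta')$ and $d_m^L(\theta,\theta')$ are expectations of known functions under $\mu$ and $\nu$. Estimate each distance by the square root of the sample mean, rounded to a multiple of $\varepsilon/4$. Let $\mathcal M'$ consist of the members of $\mathcal M$ whose distances are all within $\varepsilon/2$ of these estimates. If $\mathcal M'$ is empty, return any $\theta$.

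**Stage 2: surrogate marginals.** For a discriminator $f:\mathcal X\times\mathcal Y\to[-1,1]$, define the least-squares BiGAN score
$$\phi_{\theta,f}(x,y)=\int(2f-f^2)(x,y')\,K_\theta(dy'|x)-\int(2f+f^2)(x',y)\,L_\theta(dx'|y).$$
Write $\mathbb E_m$ for expectation over $x\sim\mu$, $y\sim\nu$, and let $F_\theta(m)=\max_f\mathbb E_m\phi_{\theta,f}$.

Start with $W_0\equiv1$. In round $t\le N'$, let $w$ be the probability vector proportional to $W_{t-1}$. Choose $m_t\in\mathcal M'$ and discriminators $f_{t,\theta}$ such that
$$\sum_\theta w_\theta F_\theta(m_t)\le\sum_\theta w_\theta\,\mathbb E_{m'}\phi_{\theta,f_{t,\theta}}+\frac1{N'}\qquad\text{for all }m'\in\mathcal M'.\tag{3}$$
Such a choice exists (Appendix A.2). Then read the next samples $x_t,y_t$ and set
$$W_t(\theta)=W_{t-1}(\theta)\Big(1+\eta\big[F_\theta(m_t)-\phi_{\theta,f_{t,\theta}}(x_t,y_t)\big]\Big),\qquad\eta=\tfrac1{144}.$$
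The surrogate is $\bar m=\frac1{N'}\sum_tm_t$.

**Stage 3: paired comparisons.** Put $d=d_{\bar m}$ and $\beta=\max\{b_{\bar m},\varepsilon\}$. Scan $\Theta$ in nondecreasing order of $\beta$, keeping $\theta$ if its distance from every previously kept point exceeds $2\lambda\beta(\theta)$. Let $S$ be the kept set.

For distinct $\theta,\theta'\in S$, let $(p,q)$ be the densities of $(\mu_0K_\theta,\mu_0K_{\theta'})$ if $d^K_{\bar m}(\theta,\theta')\ge d^L_{\bar m}(\theta,\theta')$, and of $(\nu_0L_\theta,\nu_0L_{\theta'})$ otherwise. Say that $\theta$ *beats* $\theta'$ if the sum of $(p-q)/(p+q)$ over the paired sample is nonnegative, with $0/0=0$. Return the $\hat\theta\in S$ that minimizes the largest distance to a point beating it. This distance is zero if there is no such point.

### 2.3 Theoretical analysis

For $r>0$, let $h_\lambda(r)$ be the largest value of $\log|U|$ over $m\in\mathcal M$ and $U\subseteq\Theta$ such that
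$$b_m\le r\ \text{ on }U,\qquad\lambda r<d_m(\theta,\theta')\le4\lambda r\ \text{ for distinct }\theta,\theta'\in U.\tag{4}$$
Set $h_\lambda(r)=0$ if no such $U$ has two points. Thus $h_\lambda$ counts generator pairs that nearly solve the same unpaired game and yet differ from each other. Define the *ambiguity*
$$\Gamma_\lambda(\varepsilon)=\sup_{r\ge\varepsilon}\frac{h_\lambda(r)}{(\lambda r)^2}.$$

**Proposition 1 (main result).** *Let $\delta\in(0,1/4]$ and $\Gamma=\Gamma_\lambda(\varepsilon)$. Suppose that*
$$N\ge\frac{C\log(M/\delta)}{\varepsilon^2},\qquad n\ge C\min\Big\{\Gamma\log\frac1\delta,\ \ \Gamma+\frac{\log(1/\delta)}{\varepsilon^2}\Big\}.$$
*Then for every $P$, with probability at least $1-\delta$,*
$$\ell_P(\hat\theta)\le300\lambda(\mathrm{opt}+\varepsilon),\qquad\text{and hence}\qquad J_P(\hat\theta)\le C\lambda^2\Big(\min_\theta J_P(\theta)+\varepsilon^2\Big).$$

*Proof.* The surrogate preserves distances up to $\varepsilon$ and satisfies $b_{\bar m}\le3b_m+\varepsilon$. Hence $S$ contains a nearly optimal point, and $\Gamma$ bounds the number of its competitors at every distance. Appendices A.2 and A.3 give the details. ∎

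If $\Gamma=0$, no pairs are needed. If $\mathrm{opt}=0$ and $\Gamma_\lambda(\varepsilon)$ stays bounded as $\varepsilon\to0$, then a fixed number of pairs suffices, at fixed confidence, to approach the equilibrium of [4] as $N\to\infty$.

If $h_\lambda(r)\le h$ for all $r$, then $\Gamma\le h/\varepsilon^2$. Choosing $\varepsilon$ to meet both sample conditions gives, with probability at least $1-\delta$,
$$J_P(\hat\theta)\le C\lambda^2\Big(\min_\theta J_P(\theta)+\frac{h+\log(1/\delta)}n+\frac{\log(M/\delta)}N\Big).\tag{5}$$
When this choice would exceed one, (5) follows from $J_P\le\log3$.

### 2.4 Relation to a learner that knows the marginals

For $\kappa\ge1$, call a learner *$(\kappa,\varepsilon)$-accurate* if, for every $P$, it returns $\hat\theta\in\Theta$ with $\ell_P(\hat\theta)\le\kappa\,\mathrm{opt}+\varepsilon$ with probability at least $3/4$. An *informed* learner is given $m$ exactly, so it can simulate any amount of unpaired data. Let $n^*(\kappa,\varepsilon)$ be the fewest pairs with which an informed learner can be $(\kappa,\varepsilon)$-accurate.

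Let $B=\sup_x\int\max_\theta K_\theta(dy|x)$. This is at most $|\mathcal Y|$, and at most any common bound on the densities of the $K_\theta$ relative to a probability measure. By symmetry, the kernels $L_\theta$ may be used instead.

**Proposition 2.** *For every class $\Theta$ and every $\mathcal M$,*
$$n^*(\kappa,\varepsilon)\ge\frac{\Gamma_{14\kappa}(\varepsilon)}{192\log(eB/\varepsilon)}.$$
*If $K_\theta\le B'K_{\theta'}$ for all $\theta,\theta'$, the logarithm can be replaced by $\log(eB')$.*

*Proof.* Apply Fano's inequality to a set satisfying (4). See Appendix A.4. ∎

Together, Propositions 1 and 2 show that Surrogate Δ-GAN is $(C\kappa,C\kappa\varepsilon)$-accurate with
$$O\big(n^*(\kappa,\varepsilon)\log(eB/\varepsilon)\big)\text{ pairs}\qquad\text{and}\qquad O(\varepsilon^{-2}\log M)\text{ unpaired samples}.$$
With bounded likelihood ratios, the overhead in pairs is constant.

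For deterministic generators, $B$ can be as large as $M$. The next result uses a different learner and does not involve $B$.

**Proposition 3.** *For every $\Theta$, every $\mathcal M$ and every integer $k\ge1$, there is a learner using at most*
$$Ck^3(\log M)^{1/k}\,n^*(\kappa,\varepsilon)\text{ pairs}\qquad\text{and}\qquad Ck^2\varepsilon^{-2}\log M\text{ unpaired samples}$$
*that attains $\ell_P(\hat\theta)\le(20\kappa)^k\varepsilon$ with probability at least $3/4$ whenever $\mathrm{opt}\le\varepsilon$.*

*Proof.* A list of candidates is shortened $k$ times. Whenever unpaired samples carry little information, the existence of the informed learner forces a pair to be informative. See Appendix A.5. ∎

### 2.5 Applications

**Only the simpler direction costs pairs.** Let $\Theta=\mathcal G_x\times\mathcal G_y$, where $\mathcal G_x$ contains the kernels $L$ and $\mathcal G_y$ the kernels $K$. Suppose $|\mathcal G_x|\le2^{a_x}$ and $|\mathcal G_y|\le2^{a_y}$ for integers $a_x,a_y\ge1$. Two generator pairs with gap at most $r$ that share a generator are within distance $2r$. Hence $h_2\le\min(a_x,a_y)$ in (5). The resulting rate is exact.

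**Proposition 4.** *Let $n\ge1$ and $N\ge0$. Let $\mathcal R$ be the infimum of those $\rho$ such that, for every class of these sizes, some learner attains $J_P(\hat\theta)\le\rho$ with probability at least $3/4$ whenever $\mathrm{opt}=0$. Up to absolute constants,*
$$\mathcal R\asymp\min\Big\{1,\ \frac{\min(a_x,a_y)}n+\frac{\max(a_x,a_y)}{n+N}\Big\}.$$

*Proof.* The upper bound follows from (5). See Appendix A.6 for both directions. ∎

For image–label data, the number of labels needed to learn a class-conditional image generator is therefore controlled by the size of the classifier.

**Decoders cost no pairs.** Suppose each $K_\theta$ draws a code $z\sim A(\cdot|x)$ and then decodes $z$, without further use of $x$, to a random $y$ satisfying $g(y)=z$. Let $(A,g)$ range over a set $\mathcal A$. The decoders and the kernels $L_\theta$ are arbitrary. Then $h_4\le\log|\mathcal A|$.

To see this, let $\theta,\theta'$ share $(A,g)$ and have gap at most $r$. The laws $\mu K_\theta$ and $\mu K_{\theta'}$ have the same conditional law of $x$ given $y$, and their $y$-marginals are each within $r$ of $\nu$. So $d_m^K\le2r$ and $d_m^L\le4r$, and the two cannot both belong to a set satisfying (4) with $\lambda=4$.

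**Infinite classes.** One may pass to a finite subclass that is $\varepsilon$-dense in Hellinger distance, uniformly over the conditioning variable, whenever one exists. This raises $\mathrm{opt}$ by at most $\varepsilon$ and does not raise $\Gamma$.

## 3 Related work

The equilibrium results for Δ-GAN [4] and Triple GAN [5] concern population distributions. Finite-sample bounds for semi-supervised conditional generation were recently proved for latent-space matching [6], for generation through a prespecified sufficient representation [7], and for conditional diffusion [8]. These works analyze particular architectures in one direction. The separation between code and decoder in Section 2.5 comes from [6, 7]; here it is one instance of a general bound. Their losses differ from ours, so we do not claim to recover their exact statements. Optimal transport has also been used to combine paired and unpaired data [9, 10], and a single pair identifies a translation under Jacobian sparsity [11]. We know of no earlier bound for arbitrary pairs of generator classes that nearly matches the informed learner.

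Balcan and Blum [12] use unlabeled data to prune incompatible hypotheses. Their notion of compatibility can be estimated from samples, whereas the BiGAN gap cannot. Goldwasser et al. [13] study a related notion of ambiguity in unsupervised translation. Using one direction to train the other is the idea of back-translation [14].

Several tools are borrowed. Finding a surrogate that is as close as the truth to every candidate is due to Bousquet, Kane and Moran [15]; see also [16]. Kale, Shaeiri and Talwar [17] do this for total variation by multiplicative weights, with at most one sample per round, a scheme related to defensive forecasting [18]. Stage 2 adapts this approach to a divergence in which both arguments depend on unknown marginals, and obtains a $1/N$ remainder. Stage 3 follows the Le Cam–Birgé method of local entropy and tests [19], with the test statistic of Suresh [20]. The entropy accounting in Proposition 3 is in the spirit of Russo and Van Roy [21].

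## 4 A toy example

The following example shows that the maximum over the convex set $\mathcal M$ in the definition of $h_\lambda$ cannot be replaced by the value at the true marginals.

Let $\mathcal X=\mathcal Y=[k]\times[q]\times\{0,1\}$. For $\theta\in\{0,1\}^k$, let both generators map $(j,i,s)$ to $(j,i,s\oplus\theta_j)$. Take $\mu$ uniform on the graph of a function $\sigma:[k]\times[q]\to\{0,1\}$. Let $\pi=\mu K_{\theta^*}$, and let $\nu$ be its second marginal. Then
$$b_m(\theta)^2=d_m(\theta,\theta^*)^2=\ell_P(\theta)^2=\tfrac2k\,\#\{j:\theta_j\ne\theta_j^*\}.$$
So $m$ determines $\theta^*$, and no two points satisfy (4) at this $m$ when $\lambda\ge2$.

Now draw $\sigma$ and $\theta^*$ uniformly and let $q\to\infty$ with $n,N$ fixed. With probability tending to one, no two observations share an index $(j,i)$. On that event the unpaired data are independent of $\theta^*$, and each pair reveals only one coordinate. If $n\le k/2$, every learner has $\ell_P(\hat\theta)^2\ge1/2$ with probability at least $1/2-o(1)$. The same argument shows that no number of unpaired samples independent of the alphabet suffices to estimate the BiGAN gap.

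## 5 Conclusion

We have replaced the fully supervised equilibrium theorem of Δ-GAN by a finite-sample guarantee in which pairs pay only for the ambiguity of the unpaired game. The results are statistical: the procedures are not computationally efficient, and we make no claim about gradient training. We do not know whether the factor $(\log M)^{1/k}$ in Proposition 3 can be removed.

## A Detailed theoretical analysis

### A.1 Preliminaries

We use the joint convexity of $H^2$, the inequalities $H^2\le KL\le\chi^2$, and two published facts.

* If $p\le Vq$, then $KL(p\|q)\le(2+\log V)H^2(p,q)$ [22].
* Suppose a real payoff is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in a second variable ranging over a convex set. Then the maximum over the first and the infimum over the second commute [23].

The triangular discrimination $T(p,q)=\int(p-q)^2/(p+q)$ satisfies $T\le2$. It also satisfies $H^2\le T\le2H^2$, because $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$.

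*Proof of (2).* Let $p_0=\pi,p_1,p_2$ be the three laws and $\bar p$ their average, so that $3J_P=\sum_iKL(p_i\|\bar p)$. For $i=1,2$,
$$H^2(p_0,p_i)\le2H^2(p_0,\bar p)+2H^2(p_i,\bar p)\le6J_P.$$
Conversely, $p_i\le3\bar p$ gives $\chi^2(p_i\|\bar p)\le(1+\sqrt3)^2H^2(p_i,\bar p)\le8H^2(p_i,\bar p)$. By convexity, $\sum_iH^2(p_i,\bar p)\le\frac13\sum_{i,j}H^2(p_i,p_j)\le4\ell_P^2$. Hence $J_P\le\frac{32}3\ell_P^2$. ∎

### A.2 The unpaired stages

In this subsection $N\ge C\varepsilon^{-2}\log(M/\delta)$.

**Lemma 1.** *The set $\mathcal M'$ is convex and contains $m$ with probability at least $1-\delta$. Any $m_1,m_2\in\mathcal M'$ satisfy $|d^K_{m_1}-d^K_{m_2}|\le\varepsilon$ and $|d^L_{m_1}-d^L_{m_2}|\le\varepsilon$.*

*Proof.* We have
$$d_m^K(\theta,\theta')^2=\int H^2\big(K_\theta(\cdot|x),K_{\theta'}(\cdot|x)\big)\,d\mu(x),$$
and likewise for $L$. Each constraint defining $\mathcal M'$ confines a linear functional to an interval, which proves convexity. The last assertion holds by construction.

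The integrand lies in $[0,2]$. The binary divergence satisfies $\mathrm{kl}(s\|t)\ge(\sqrt s-\sqrt t)^2$. By the Chernoff–Hoeffding bound, an unrounded estimate therefore errs by more than $\varepsilon/4$ with probability at most $2e^{-N'\varepsilon^2/32}$. Rounding adds at most $\varepsilon/4$. Take a union bound over the at most $2M^2$ distances. ∎

**Lemma 2.** *Condition on Stage 1 and suppose $m\in\mathcal M'$. Then $\bar m\in\mathcal M'$, and with probability at least $1-2\delta$,*
$$b_{\bar m}(\theta)\le3b_m(\theta)+\varepsilon\qquad\text{for all }\theta.$$

*Proof.* **The score.** Let $p,q$ be the densities of $\mu K_\theta,\nu L_\theta$, and put $v=\int f^2(p+q)$. Then
$$\mathbb E_m\phi_{\theta,f}=2\int f(p-q)-v.$$
This is maximized by $f=(p-q)/(p+q)$, so $F_\theta(m)=T(p,q)$. As a maximum of affine functions, $F_\theta$ is convex. Also $\phi_{\theta,f}\in[-6,2]$. Cauchy–Schwarz and $|2f\pm f^2|\le3|f|$ give, for every $f$,
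$$\mathbb E_m\phi_{\theta,f}\le2\sqrt{F_\theta(m)v}-v\le2F_\theta(m)-\frac v2,\qquad\mathbb E_m\phi_{\theta,f}^2\le18v.\tag{6}$$

**Existence of (3).** The payoff $\sum_\theta w_\theta\mathbb E_{m'}\phi_{\theta,f_\theta}$ is affine in $m'$. The tuple $(f_\theta)$ ranges over a product of unit balls of $L^\infty(\xi)$, which is weak-* compact. The payoff is concave and upper semicontinuous in this tuple, since $\int f^2p=\sup_{|g|\le1}\int(2fg-g^2)p$ is a supremum of weak-* continuous affine functions. The minimax theorem gives (3) with any positive slack.

Since $|F_\theta(m_t)-\mathbb E_{m'}\phi_{\theta,f}|\le8$, it suffices to make these choices, with slack $1/(2N')$, on a fine finite grid of vectors $w$. There are finitely many possible sets $\mathcal M'$, so all choices are measurable.

**Upper bound on the weights.** Taking $m'=m$ in (3) gives
$$\mathbb E\sum_\theta W_{N'}(\theta)\le M(1+\eta/N')^{N'}\le2M.$$
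With probability at least $1-\delta$, therefore, $W_{N'}(\theta)\le2M/\delta$ for all $\theta$.

**Lower bound on the weights.** Fix $\theta$. Write $F=F_\theta(m)$, $F_t=F_\theta(m_t)$ and $u_t=F_t-\phi_{\theta,f_{t,\theta}}(x_t,y_t)\in[-2,8]$. Conditionally on the past, (6) and $F_t\le2$ give $\mathbb Eu_t^2\le4F_t+36v$, where $v$ corresponds to $f_{t,\theta}$. Since $(1+s)^{-1}\le1-s+2s^2$ for $s\ge-1/2$,
$$\mathbb E\big[(1+\eta u_t)^{-1}\mid\text{past}\big]\le1-\eta F_t+2\eta F-\frac{\eta v}2+8\eta^2F_t+72\eta^2v\le e^{-\eta F_t/2+2\eta F}.$$
The terms in $v$ cancel because $\eta=1/144$. It follows that
$$W_{N'}(\theta)^{-1}\exp\Big(\eta\sum_t(F_t/2-2F)\Big)$$
has mean at most one. With probability at least $1-\delta$, it is at most $M/\delta$ for all $\theta$.

**Conclusion.** On both events, $\eta\sum_t(F_t/2-2F)\le\log(2M^2/\delta^2)$. By convexity,
$$b_{\bar m}(\theta)^2\le F_\theta(\bar m)\le4F_\theta(m)+\frac{288\log(2M^2/\delta^2)}{N'}\le8b_m(\theta)^2+\varepsilon^2.\qquad∎$$

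Neither lemma uses independence between $x_t$ and $y_t$ within a round.

### A.3 Proof of Proposition 1

**Lemma 3.** *Let $p,q$ be probability densities, and let $f$ take values in $[-1,1]$ with $f(p+q)=p-q$. If $H(\pi,p)\le H(p,q)/10$ and $Z_1,\dots,Z_n$ are independent draws from $\pi$, then*
$$\Pr\Big(\sum_if(Z_i)\le0\Big)\le e^{-nH^2(p,q)/60}.$$

*Proof.* Put $T=T(p,q)$. From $\int f(p+q)=0$ and $\int f(p-q)=T$ we get $\int fp=T/2$. Also $\|f\sqrt p\|_2\le\sqrt T$, so $\|f\sqrt\pi\|_2\le\sqrt T+H(\pi,p)\le1.1\sqrt T$. By Cauchy–Schwarz,
$$\Big|\int f(\pi-p)\Big|\le H(\pi,p)\big(\|f\sqrt\pi\|_2+\|f\sqrt p\|_2\big)\le0.21\,T.$$
Thus $\int f\pi\ge0.29\,T$. Using $e^{-s}\le1-s+s^2$ for $|s|\le1$,
$$\int e^{-f/10}\pi\le1-0.029\,T+0.0121\,T\le e^{-T/60}.$$
Markov's inequality and $T\ge H^2(p,q)$ finish the proof. ∎

Condition on the unpaired data and assume the conclusions of Lemmas 1 and 2. The construction of $S$ ensures two properties:

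(a) Distinct $\theta,\theta'\in S$ satisfy $d(\theta,\theta')>2\lambda\max\{\beta(\theta),\beta(\theta')\}$.

(b) Every $\theta\in\Theta$ is within distance $2\lambda\beta(\theta)$ of $S$.

**Counting competitors.** Let $\mathcal N(t)$ be the largest size of a closed ball of radius $t$ in $(S,d)$. By (a), $\mathcal N(t)=1$ for $t\le2\lambda\varepsilon$.

For larger $t$, put $r=t/(2\lambda)>\varepsilon$ and consider a ball with at least two points. By (a), all its points have $b_{\bar m}<r$. Take a maximal subset $U$ of the ball with pairwise distances greater than $t/2$. It satisfies (4) at $\bar m\in\mathcal M$, so $\log|U|\le\Gamma t^2/4$. The balls of radius $t/2$ around $U$ cover the original ball. Hence $\log\mathcal N(t)\le\Gamma t^2/4+\log\mathcal N(t/2)$, and iteration gives
$$\log\mathcal N(t)\le\Gamma t^2/3.\tag{7}$$

**A good candidate.** Let $\theta^*$ minimize $\ell_P$. Lemma 2 and (1) give $\beta(\theta^*)\le6\,\mathrm{opt}+\varepsilon$. By (b), (1) and Lemma 1, some $\theta_1\in S$ has
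$$s:=\ell_P(\theta_1)\le\mathrm{opt}+2\lambda(6\,\mathrm{opt}+\varepsilon)+\varepsilon\le13\lambda(\mathrm{opt}+\varepsilon).$$
If $\Gamma=0$, then (7) gives $S=\{\theta_1\}$ and we are done. Assume $\Gamma>0$.

**The comparisons.** List $S$ as $\theta_1,\theta_2,\dots$ in nondecreasing order of $t_j=d(\theta_1,\theta_j)$. By (7), $\log j\le\Gamma t_j^2/3$.

Put $R=\max\{20s,2\varepsilon\}$ and suppose $t_j>R$. In the direction used to compare $\theta_1$ with $\theta_j$, their distance under the true marginal is at least $t_j-\varepsilon\ge t_j/2\ge10s$. The test function was built from $\mu_0$ or $\nu_0$. Passing to the true marginal multiplies both densities by the same function, so Lemma 3 applies. With $\alpha=n/(80\Gamma)$,
$$\Pr(\theta_j\text{ beats }\theta_1)\le e^{-nt_j^2/240}\le\min\big\{j^{-\alpha},\ e^{-n\varepsilon^2/120}j^{-\alpha/2}\big\}.$$
For $a\ge2$ we have $\sum_{j\ge2}j^{-a}\le3\cdot2^{-a}$. Under either lower bound on $n$, these probabilities therefore sum to at most $\delta$.

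Outside this event, every point that beats $\theta_1$ is within distance $R$ of it. By the choice of $\hat\theta$, the same is true of $\hat\theta$. If the two points differ, one beats the other, so $d(\hat\theta,\theta_1)\le R$. Consequently
$$\ell_P(\hat\theta)\le s+R+\varepsilon\le300\lambda(\mathrm{opt}+\varepsilon).$$
The total failure probability is at most $4\delta$. Replace $\delta$ by $\delta/4$, and use (2) for the bound on $J_P$. ∎

### A.4 Proof of Proposition 2

For a prior $w$ and laws $\pi_\theta$, the information in one observation is $I(w)=\min_\rho\sum_\theta w_\theta KL(\pi_\theta\|\rho)$. The minimum is attained at the mixture $\sum_\theta w_\theta\pi_\theta$.

**Lemma 4 (Fano).** *Let $d$ be a pseudometric on $\Theta$, and suppose every ball of radius $R$ has $w$-mass at most $1/k$, for an integer $k\ge2$. Let $\theta\sim w$. If a rule using $n$ draws from $\pi_\theta$ attains $d(\hat\theta,\theta)\le R$ with probability at least $3/4$, then $nI(w)\ge\frac16\log k$.*

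*Proof.* If $\theta$ and $\hat\theta$ were independent, the success probability would be at most $1/k$. Data processing gives $nI(w)\ge\mathrm{kl}(3/4\|1/k)$. The right side exceeds $0.13$ for $k=2$, and exceeds $\frac34\log k-0.57$ for $k\ge3$. Both bounds are at least $\frac16\log k$. ∎

Let $\lambda=14\kappa$ and $r\ge\varepsilon$, and let $(m,U)$ satisfy (4) with $|U|\ge2$. Then $r<1$. Let $Q(\cdot|x)$ be the normalization of $\max_\theta K_\theta(\cdot|x)$, so that $K_\theta\le BQ$ and $\mu Q\ll\xi$. For $\theta\in U$, define
$$\pi_\theta=(1-r^2)\mu K_\theta+r^2\mu Q.$$
By convexity, $H(\pi_\theta,\mu K_\theta)\le\sqrt2\,r$. The triple $(\pi_\theta,\mu,\nu)$ therefore has loss at most $3r$ at $\theta$.

All these triples share $m$. By (1), an accurate informed learner attains
$$d_m(\hat\theta,\theta)\le3\kappa r+\varepsilon+3r\le\lambda r/2$$
with probability at least $3/4$. A ball of this radius contains at most one point of $U$.

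On the other hand, $\pi_\theta\le(B/r^2)\pi_{\theta'}$ and $H^2(\pi_\theta,\pi_{\theta'})\le16\lambda^2r^2$. Hence
$$KL(\pi_\theta\|\pi_{\theta'})\le32\lambda^2r^2\log(eB/\varepsilon).$$
Lemma 4 with the uniform prior on $U$ gives $192\,n\log(eB/\varepsilon)\ge\log|U|/(\lambda r)^2$. Take the supremum over $r,m,U$.

For the second assertion, use $\pi_\theta=\mu K_\theta$, whose likelihood ratios are at most $B'$. ∎

### A.5 Proof of Proposition 3

Assume $n_0=n^*(\kappa,\varepsilon)$ is finite. Run Stage 1 with $\delta=1/8$ and condition on its outcome. Fix any $m_0\in\mathcal M'$ and put $d=d_{m_0}$. By Lemma 1, $|d_{m'}-d|\le\varepsilon$ for all $m'\in\mathcal M'$.

**Lemma 5.** *Let $S\subseteq\Theta$ be nonempty, $r\ge\varepsilon$, $\gamma\in(0,1)$, and let $l\ge1$ be an integer. There is a randomized rule that uses at most*
$$\frac{12n_0\log|S|}{\gamma^2\log(l+1)}\text{ pairs}\qquad\text{and}\qquad\frac{4\log|S|}{\gamma^2r^2}\text{ unpaired samples per domain}$$
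*and outputs a nonempty list of at most $l$ points of $\Theta$, with the following guarantee. Whenever $m\in\mathcal M'$, $\theta\in S$ and $\ell_P(\theta)\le r$, the list contains a point within distance $18\kappa r$ of $\theta$ with probability at least $1-3\gamma$.*

*Proof.* The sample laws are dominated and there are finitely many lists. The randomized rules thus form a weak-* compact convex set, on which each success probability is continuous and affine. By the minimax theorem, it suffices to attain average success $1-3\gamma$ under each finitely supported prior on the admissible $(\theta,P)$.

Fix such a prior and sample sequentially. At each step, let $w$ be the posterior law of $\theta$, and let $(\pi_\theta,\mu_\theta,\nu_\theta)$ be the posterior mean of $P$ given $\theta$. Since $\ell_P(\theta)^2$ is convex in $P$, this mean triple has loss at most $r$ at $\theta$. Put $R=6\kappa r$ and
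$$\tilde m=(\tilde\mu,\tilde\nu)=\sum_\theta w_\theta(\mu_\theta,\nu_\theta)\in\mathcal M',\qquad G=\{\theta:\ w_\theta>0,\ KL(\mu_\theta\|\tilde\mu)+KL(\nu_\theta\|\tilde\nu)\le r^2\}.$$
Proceed as follows.

1. If at most $l$ balls of radius $3R$ carry $w$-mass at least $1-\gamma$, stop and output their centers.
2. Otherwise, if $w(G^c)>\gamma/2$, read one unpaired sample from each domain.
3. Otherwise, read one pair.

**Information in step 2.** The two samples together carry at least as much information about $\theta$ as either one. This is at least $\frac12\sum_\theta w_\theta[KL(\mu_\theta\|\tilde\mu)+KL(\nu_\theta\|\tilde\nu)]\ge\gamma r^2/4$.

**Information in step 3.** Let $\omega$ have the largest total mass $|\omega|$ among measures $\omega\le w1_G$ that give each ball of radius $R$ mass at most $\gamma/(2l+2)$. Call a ball *full* if equality holds. We claim that $|\omega|\ge\gamma/2$.

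This is immediate if there are $l+1$ disjoint full balls. Otherwise, take a maximal disjoint family of full balls. It has at most $l$ members, and tripling their radii covers every full ball. Outside the tripled balls, maximality of $\omega$ forces $\omega=w1_G$. Since steps 1 and 2 do not apply, that region has $\omega$-mass greater than $\gamma-\gamma/2$. This proves the claim.

The prior $w'=\omega/|\omega|$ is thus supported on $G$, satisfies $w\ge\gamma w'/2$, and gives each ball of radius $R$ mass at most $1/(l+1)$.

For $\theta\in G$, we have $H(\mu_\theta K_\theta,\tilde\mu K_\theta)=H(\mu_\theta,\tilde\mu)\le r$, and likewise for $L_\theta$. So $(\pi_\theta,\tilde\mu,\tilde\nu)$ has loss at most $2r$ at $\theta$. Given $\tilde m$ and $n_0$ draws from $\pi_\theta$, the informed learner attains
$$d(\hat\theta,\theta)\le(2\kappa r+\varepsilon)+2r+\varepsilon\le R$$
with probability at least $3/4$. By Lemma 4, the information in step 3 is
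$$I(w)\ge\frac\gamma2I(w')\ge\frac{\gamma\log(l+1)}{12n_0}.$$
If $n_0=0$, Lemma 4 shows that step 3 never occurs.

**Counting samples.** The posterior entropy of $\theta$ is nonnegative and starts at no more than $\log|S|$. Its conditional expected decrease at each step equals the information gained. The expected numbers of steps 2 and 3 are therefore at most
$$\frac{4\log|S|}{\gamma r^2}\qquad\text{and}\qquad\frac{12n_0\log|S|}{\gamma\log(l+1)}.$$
Abort with an arbitrary list if either count would exceed $1/\gamma$ times its bound. By Markov's inequality, this has probability at most $2\gamma$. The unaborted procedure errs with probability at most $\gamma$, by step 1. ∎

Now set $\gamma=1/(24k)$, $S_0=\Theta$ and $r_j=(20\kappa)^j\varepsilon$. Let $l_j=\lfloor\exp((\log M)^{1-j/k})\rfloor$ for $j<k$, and $l_k=1$. For $j=1,\dots,k$, obtain $S_j$ by applying Lemma 5 to $(S_{j-1},r_{j-1},l_j)$ with fresh data.

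Since $\mathrm{opt}\le\varepsilon$, the set $S_0$ contains a point of loss at most $r_0$. If $S_{j-1}$ contains a point of loss at most $r_{j-1}$, then with probability at least $1-3\gamma$ the set $S_j$ contains a point of loss at most
$$r_{j-1}+18\kappa r_{j-1}+\varepsilon\le r_j.$$
Including Stage 1, the total failure probability is at most $1/8+3k\gamma=1/4$. Return the single point of $S_k$.

Finally, $\log|S_{j-1}|/\log(l_j+1)\le(\log M)^{1/k}/\log2$ for every $j$, and $\sum_{j\ge0}r_j^{-2}\le2\varepsilon^{-2}$. Summing the sample bounds of Lemma 5 gives the stated totals. ∎

### A.6 Proof of Proposition 4

**Upper bound.** When $\mathrm{opt}=0$, the marginals of $\pi$ are $\mu$ and $\nu$. By the remark after Lemma 2, half of the pairs may be added to the unpaired data. Apply (5) with $\lambda=2$, $\delta=1/4$, $h=\min(a_x,a_y)$ and $M=2^{a_x+a_y}$. The bound $J_P\le\log3$ covers the case $n=1$ and gives the truncation at one.

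**Lower bound.** For $k\ge1$, the Varshamov–Gilbert bound gives a set $\Sigma\subseteq\{\pm1\}^k$ with $|\Sigma|\ge\max\{2,2^{k/8}\}$ and pairwise Hamming distances at least $k/8$. Let $\mathcal X=[k]\times\{\pm1\}$ and $0<t\le1/2$. By symmetry assume $a_x\ge a_y$. Consider two families indexed by $\sigma\in\Sigma$:

* $k=a_y$, $\mathcal Y=\{\pm1\}$, and $\pi_\sigma(j,s,y)=(1+t\sigma_jsy)/(4k)$;
* $k=a_x$, $\mathcal Y$ a single point, and $\pi_\sigma(j,s)=(1+t\sigma_js)/(2k)$.

In each case let the generator classes consist of the conditional laws of the $\pi_\sigma$. These classes have the permitted sizes. Direct computation gives, for $\sigma\ne\sigma'$,
$$H^2(\pi_\sigma,\pi_{\sigma'})\ge\tfrac18\big(\sqrt{1+t}-\sqrt{1-t}\big)^2\ge\frac{t^2}8,\qquad KL(\pi_\sigma\|\pi_{\sigma'})\le\frac{4t^2}{1-t^2}\le6t^2.$$

In the first family both marginals are uniform, so only the $n'=n$ pairs depend on $\sigma$. In the second, the data amount to $n'=n+N$ draws from $\pi_\sigma$. In both families $\nu$ does not depend on $\sigma$. Hence $d^L_m$ is a fixed pseudometric, and the $d_m^L$-distance from $\hat\theta$ to the true generator pair is at most $\ell_P(\hat\theta)$.

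Take $t^2=c\min\{1,k/n'\}$ with $c$ small, and apply Lemma 4 with radius $t/6$ and the uniform prior. For every learner there is then a $\sigma$ under which $\ell_P(\hat\theta)>t/6$ with probability greater than $1/4$. By (2), $\mathcal R\ge t^2/216$. The larger of the two resulting bounds has the order claimed. ∎
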